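\documentclass[technote,9pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts,cite}
\usepackage{algorithmic,algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}[2]{\operatorname{mse}(#1\,|\,#2)}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{LMMSE Filtering in Feedback Systems with Markov Modes: Memory Requirements and Application to Tracking in Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
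\maketitle

\begin{abstract}
Linear minimum mean squared error (LMMSE) filtering is studied for systems with random coefficients in which the estimate is fed back into the dynamics and the measurements. A recursive filter is known for white modes. Here the modes are driven by an unobserved, finite, homogeneous Markov chain. It is shown that all systems driven by a given chain have exact filters of bounded memory if and only if the chain is finitely dependent. For any other chain whose initial distribution is stationary or has full support, an exact filter for almost every time-invariant system must store as many numbers as it has received. For an irreducible aperiodic chain, however, a memory of order $\log(k/\eps)$ at time $k$ keeps the error covariance within a factor $1/(1-\eps)$ of the LMMSE error covariance of the resulting closed loop. This requires no stability assumption. The results are applied to tracking in clutter with temporally correlated missed detections.
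\end{abstract}

\section{Introduction}\label{sec:intro}
Systems with randomly switching coefficients are used to model sensor faults, target maneuvers and measurements of uncertain origin. The optimal estimate of the state of such a system involves all mode histories~\cite{ackerson}, and it is therefore common to settle for the linear minimum mean squared error (LMMSE) estimate. In open loop, this estimate obeys a recursion of fixed dimension, both for white modes~\cite{nahi,dekoning} and for Markov modes~\cite{costa}.

In many applications the estimate acts on the system. A controller uses it to form the input, and a tracker uses it to place the validation window. Sigalov, Michaeli and Oshman~\cite{smo} introduced a model containing both kinds of feedback, and derived an LMMSE recursion of the dimension of the state. Their result is confined to white modes, whereas faults, maneuvers and occlusions usually persist for a while.

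In this paper we let the modes of that model be driven by an unobserved, finite, homogeneous Markov chain. One might expect the state augmentation of~\cite{costa} to cover this case. We show that, in general, no augmentation of fixed dimension does. The deciding property is \emph{finite dependence}, namely, the independence of states of the chain that are separated by a fixed, sufficiently long, time. The memory of a filter is the number of data-dependent real numbers it stores. With $m$ denoting the measurement dimension, the results are the following.
\begin{enumerate}
\item If the chain is finitely dependent, every system has an exact LMMSE filter of bounded memory, which we construct (Theorem~\ref{th:filter}). White modes correspond to a chain with one state.
\item For every other chain, almost every time-invariant system requires memory at least $m(k-k_0)$ at time $k$, where $k_0$ depends only on the chain (Theorem~\ref{th:lower}). If the initial distribution is stationary or has full support, then $k_0=0$, so the measurement history cannot be compressed at all.
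\item If the chain is irreducible and aperiodic, memory $O(\log(k/\eps))$ suffices for an error covariance within a factor $1/(1-\eps)$ of that of the LMMSE estimate in the same closed loop (Theorem~\ref{th:filter}). The system may be time varying and unstable. The bound improves to $O(\log(1/\eps))$ if the transition matrix has a positive column and the prediction error covariance stays below a fixed multiple of the process noise covariance.
\end{enumerate}
The obstruction is also present in the application considered in~\cite{smo}. For a scalar target in clutter, with detections governed by any stationary two-state chain that is not white, the exact filter requires memory $k$ for almost all values of the parameters (Theorem~\ref{th:clutter}).

Sec.~\ref{sec:model} presents the model and reviews earlier work. The filter and the lower bound are derived in Sec.~\ref{sec:derivation}. Tracking in clutter is treated in Sec.~\ref{sec:clutter}, and Sec.~\ref{sec:conclusion} concludes the paper.

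\section{System Model and Related Work}\label{sec:model}
Following~\cite{smo}, let $x_k\in\reals^n$ and $y_k\in\reals^m$ satisfy
\begin{subequations}\label{eq:system}
\begin{align}
x_{k+1}&=A_kx_k+B_k\hat x_k+C_kw_k, && k\ge0,\label{eq:dyn}\\
y_k&=H_kx_k+G_kv_k+F_k\hat x_{k-1}, && k\ge1,\label{eq:meas}
\end{align}
\end{subequations}
where $\hat x_k$ is the output of the filter. Each of $\{w_k\}$ and $\{v_k\}$ is an independent sequence with zero mean and identity covariance, and $x_0$ has mean $\bar x_0$ and finite covariance. A known input is accommodated by appending a constant component to the state.

The mode $\cM_k\triangleq\{A_k,B_k,C_k,H_k,G_k,F_k\}$ is driven by a Markov chain $\{\theta_k\}$ with $r$ states and transition matrix $T=(p_{ij})$. The distribution of $\theta_k$ is the row vector $\pi_k$, and $\chi_k^i$ is the indicator of $\{\theta_k=i\}$. Given the chain, the modes are independent, and the law of $\cM_k$ is a known function of $k$ and $\theta_k$ with finite fourth moments. The six matrices may depend on one another arbitrarily. Finally, $x_0$, $\{w_k\}$, $\{v_k\}$ and $\{(\theta_k,\cM_k)\}$ are mutually independent. States of probability zero are omitted from all sums and maxima.

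Let $Y_k$ be the vector formed by stacking $y_1,\ldots,y_k$, and let $\cH_k$ be the span, in $L^2$, of its entries and the constant $1$. The LMMSE estimate $x_k^*$ is the entrywise orthogonal projection of $x_k$ onto $\cH_k$. A \emph{recursive filter} has the form
\begin{equation}\label{eq:recursive}
z_k=L_kz_{k-1}+K_ky_k,\qquad \hat x_k=J_kz_k,\qquad z_0=1,
\end{equation}
with deterministic matrices, where the first entry of $z_k$ is the constant $1$. The number of remaining entries is the \emph{memory} at time $k$. The matrices do not depend on the data and are not counted. The filter is \emph{exact} if $\hat x_k=x_k^*$ almost surely for all $k$. By induction, all exact filters generate the same closed loop. Storing $Y_k$ gives an exact filter of memory $mk$.

We quantify the dependence in the chain by
\begin{equation}\label{eq:psi}
\psi(d)\triangleq\sup_{k\ge0}\,\max_{i,j}
\left|\frac{\Pr(\theta_{k+d+1}=j\mid\theta_k=i)}{\pi_{k+d+1}(j)}-1\right|,
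\end{equation}
and denote by $d(\tau)$ the least $d\ge0$ with $\psi(d)\le\tau$, or $\infty$ if there is none. The chain is \emph{finitely dependent} if $d(0)<\infty$. An example is a sliding window of an i.i.d.\ finite-valued sequence.

This property has an algebraic description. Let $V_k$ be the space of row vectors that sum to zero and vanish outside the support of $\pi_k$, and let $V\triangleq\sum_kV_k$. Then $V_kT\subseteq V_{k+1}$, so $V$ is invariant under $T$. Moreover, $\psi(d)=0$ if and only if $VT^{d+1}=\{0\}$. Thus finite dependence means that $T$ is nilpotent on $V$. Since $\dim V\le r-1$, it implies $d(0)\le\max\{r-2,0\}$.

The setting of~\cite{smo} is $r=1$. Without feedback, white modes were treated by Nahi~\cite{nahi} and De Koning~\cite{dekoning}. Correlated measurement faults were considered in~\cite{jackson}, and by Hadidi and Schwartz~\cite{hadidi}, who determined when a recursion of Nahi's form remains optimal. Costa~\cite{costa} obtained an exact filter of memory $rn$ for Markov modes by estimating the vectors $\chi_k^ix_k$. That approach was extended to multiplicative noise in~\cite{benites}, and to random coefficient matrices, with an application to clutter, in~\cite{yang}. The filters of~\cite{saporta} use observations of the chain. Li~\cite{li} studied when LMMSE filters for systems with correlated noises are recursive, and constructed filters that are optimal within a recursive class.

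To our knowledge, the memory needed when a Markov mode multiplies the fed-back estimate has not been determined before. The difficulty is that $\hat x_k$ and $\theta_k$ are dependent. Hence the projection of $\chi_k^i\hat x_k$ onto $\cH_k$ is generally not $\pi_k(i)\hat x_k$, and $\hat x_k$ cannot be handled as a known input. Adding this projection to the filter state creates new products with the indicators, which must be projected in turn.

We borrow three ideas. Products of the state with mode indicators are taken from~\cite{costa}. Discarding directions of the past that are weakly correlated with the future is the principle of stochastic realization and model reduction~\cite{akaike,desai}. Bounding a state dimension by the rank of a Hankel matrix is classical, see, e.g.,~\cite{dewilde}.

\section{Linear Optimal Recursive Estimation}\label{sec:derivation}
We first construct a filter that depends on tolerances $\tau_k\in[0,\tfrac12]$, and bound its memory and its error. The converse is proved in Section~\ref{sec:lower}.

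For a scalar random variable $f$, let $\|f\|^2\triangleq\E[f^2]$, and let $\err{f}{\mathcal A}$ be the squared distance from $f$ to a subspace $\mathcal A$. Let $\cF_k$ be the $\sigma$-field generated by $x_0$, by $\theta_0,\ldots,\theta_k$, and by the modes and noises prior to time $k$. Let $\cG_k$ be generated by $\cF_k$, $\cM_k$ and $v_k$. Then $x_k$ and $Y_{k-1}$ are $\cF_k$-measurable, and $Y_k$ is $\cG_k$-measurable.

\subsection{Construction of the Filter State}\label{sec:state}
Set $z_0=1$ and $\hat x_0=\bar x_0$. Let $k\ge1$ and suppose that $z_{k-1}$ has been constructed. Denote the span of its entries by $\cS_{k-1}$, and the span of $\cS_{k-1}$ and the entries of $y_k$ by $\cQ_k$. Let $q_k$ be a vector whose entries form an orthonormal basis of $\cQ_k$. The output of the filter is the projection of $x_k$ onto $\cQ_k$,
\begin{equation}\label{eq:output}
\hat x_k=\E[x_kq_k^\T]\,q_k .
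\end{equation}
This determines $x_{k+1}$ through~\eqref{eq:dyn}. Writing $\E_j$ for expectation conditioned on $\theta_{k+1}=j$, define
\begin{equation}\label{eq:RX}
R_j\triangleq\E_j[q_kq_k^\T],\qquad
X_j\triangleq\E_j[x_{k+1}q_k^\T]R_j^\dagger ,
\end{equation}
where $\dagger$ denotes the pseudo-inverse. Thus $X_jq_k$ is the projection of $x_{k+1}$ onto $\cQ_k$ under the conditional law. Let $O_k$ be a matrix whose rows form an orthonormal basis of the span of
\begin{itemize}
\item[a)] the vector $\E[q_k^\T]$ and the rows of $\E[x_kq_k^\T]$;
\item[b)] the rows of all the matrices $X_j$;
\item[c)] the transposed eigenvectors of all the matrices $R_j$ whose eigenvalues lie outside $[1-\tau_k,1+\tau_k]$.
\end{itemize}
Since $\E[q_k^\T]q_k=1$, the vector $\E[q_k^\T]$ has unit length, and we take it as the first row. The new filter state is
\begin{equation}\label{eq:compress}
z_k=O_kq_k .
\end{equation}
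By a), $\hat x_k=\E[x_kq_k^\T]O_k^\T z_k$. Hence the filter has the form~\eqref{eq:recursive}, and $\cS_k\subseteq\cQ_k\subseteq\cH_k$.

\begin{lemm}\label{le:memory}
The memory at time $k$ is at most
\begin{equation}\label{eq:memory}
\min\{mk,\;(r+1)n+2rm\,d(\tau_k)\}.
\end{equation}
\end{lemm}
\begin{proof}
The bound $mk$ follows from $\cS_k\subseteq\cH_k$, so we may assume that $d\triangleq d(\tau_k)<k$. For $f\in\cH_{k-d}$, the Markov property gives
\[
\E[\chi_{k+1}^jf^2]=\E[f^2\Pr(\theta_{k+1}=j\mid\theta_{k-d})],
\]
and therefore $|\E_j[f^2]-\E[f^2]|\le\tau_k\E[f^2]$. The subspace $\cQ_k\cap\cH_{k-d}$ has codimension at most $md$ in $\cQ_k$. Hence $|u^\T(R_j-I)u|\le\tau_ku^\T u$ on a subspace of codimension at most $md$. By the Courant--Fischer theorem, $R_j$ has at most $md$ eigenvalues above $1+\tau_k$ and at most $md$ below $1-\tau_k$. So c) contributes at most $2rmd$ dimensions, while a) and b) contribute at most $(r+1)n$ besides the constant.
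\end{proof}

\subsection{Computation of the Second-Order Moments}
Let $\xi_k$ be the vector formed by stacking $x_k$, $z_{k-1}$, $v_k$ and $w_k$, and let $\Sigma_k(i)\triangleq\E[\chi_k^i\xi_k\xi_k^\T]$. This matrix is block diagonal, with the noise block equal to $\pi_k(i)I$. Given $\theta_k$, the variables $\xi_k$, $\cM_k$ and $\theta_{k+1}$ are independent. Consequently, for square integrable matrix functions $U_1$ and $U_2$ of $\cM_k$,
\begin{multline}\label{eq:moments}
\E[\chi_{k+1}^j(U_1\xi_k)(U_2\xi_k)^\T]\\
=\sum_ip_{ij}\,\E[U_1\Sigma_k(i)U_2^\T\mid\theta_k=i].
\end{multline}
Summing over $j$ gives the unconditional moment. Each of $y_k$, $q_k$, $\hat x_k$, $z_k$ and $x_{k+1}$ has the form $U\xi_k$, where $U$ is a polynomial of degree at most two in the entries of $\cM_k$. Thus~\eqref{eq:moments} yields, in order, the Gram matrix of $(z_{k-1},y_k)$ that defines $q_k$, the moments in~\eqref{eq:output} and~\eqref{eq:RX}, and $\Sigma_{k+1}(j)$. These are the true moments of the closed loop, whatever the tolerances.

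\subsection{Computation of the Error Bound}
Let $\cX_k$ be the space of all random variables
\begin{equation}\label{eq:X}
f=\sum_j\chi_{k+1}^jf_j,\qquad f_j=a_j^\T x_{k+1}+b_j^\T z_k,
\end{equation}
with deterministic $a_j$ and $b_j$. It contains $\cS_k$. Define $\ell_k$ as the least number in $[0,1]$ for which
\begin{equation}\label{eq:ell}
\err{f}{\cH_k}\ge(1-\ell_k)\err{f}{\cS_k}\quad\text{for all }f\in\cX_k .
\end{equation}
Since $\cS_0=\cH_0$, we have $\ell_0=0$. We begin with the loss caused by a single compression~\eqref{eq:compress}.

\begin{lemm}\label{le:compress}
If $f\in\cX_k$, then
$\err{f}{\cQ_k}\ge(1-2\tau_k^2)\err{f}{\cS_k}$.
\end{lemm}
\begin{proof}
Subtracting an element of $\cS_k$, we may assume that $f\perp\cS_k$. The projection of $f$ onto $\cQ_k$ is then orthogonal to $\cS_k$. It therefore suffices to show that $|\E[fu^\T q_k]|\le\sqrt2\,\tau_k\|f\|$ for every unit vector $u$ with $O_ku=0$.

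Write $f$ as in~\eqref{eq:X}. Under the law conditioned on $\theta_{k+1}=j$, the projection of $f_j$ onto $\cQ_k$ is $h_j^\T q_k$, where $h_j=X_j^\T a_j+O_k^\T b_j$. Hence $h_j^\T R_jh_j\le\E_j[f_j^2]$. By b) we have $u^\T h_j=0$, so
\[
\E_j[f_ju^\T q_k]=u^\T R_jh_j=u^\T(R_j-I)h_j .
\]
By c), $u$ is a combination of eigenvectors of $R_j$ with eigenvalues in $[1-\tau_k,1+\tau_k]$. The Cauchy--Schwarz inequality in an eigenbasis of $R_j$ gives
\[
|u^\T(R_j-I)h_j|^2\le\frac{\tau_k^2}{1-\tau_k}\,h_j^\T R_jh_j\le2\tau_k^2\,\E_j[f_j^2].
\]
Averaging over $j$ with the weights $\pi_{k+1}(j)$ and using Jensen's inequality completes the proof.
\end{proof}

Next we show that a measurement update does not amplify the relative loss incurred earlier. This is why stability is not needed. Let $\cL_k$ be the space of all $U^\T\xi_k$, where $U$ is a square integrable vector function of $(\theta_k,\cM_k,\theta_{k+1})$. It contains $\cX_k$ and the entries of $x_k$ and $y_k$.

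\begin{lemm}\label{le:update}
If $f\in\cL_k$, then
$\err{f}{\cH_k}\ge(1-\ell_{k-1})\err{f}{\cQ_k}$.
\end{lemm}
\begin{proof}
Let $g=U^\T\xi_k\in\cL_k$ and $g'\triangleq\E[g\mid\cF_k]$. Conditioning removes the noise terms and replaces $U$ by $\E[U\mid\theta_k]$, so $g'\in\cX_{k-1}$. Moreover, $g-g'$ is orthogonal to all square integrable $\cF_k$-measurable variables. By~\eqref{eq:ell},
\begin{align*}
\err{g}{\cH_{k-1}}&=\|g-g'\|^2+\err{g'}{\cH_{k-1}}\\
&\ge(1-\ell_{k-1})\big(\|g-g'\|^2+\err{g'}{\cS_{k-1}}\big)\\
&=(1-\ell_{k-1})\err{g}{\cS_{k-1}}.
\end{align*}
Take $g=f-c^\T y_k$ and minimize both sides over $c\in\reals^m$.
\end{proof}

Fresh randomness makes earlier losses decay. Let $P_{k+1}^-$ be the error covariance of the projection of $x_{k+1}$ onto $\cQ_k$, and define
\begin{align}
\Lambda_k&\triangleq\min\{\Lambda\ge0:\;P_{k+1}^-\preceq\Lambda\,\E[C_kC_k^\T]\},\nonumber\\
\Gamma_k&\triangleq1+\frac{(1+\sqrt{\Lambda_k})^2}{p_*},\qquad p_*\triangleq\max_j\min_ip_{ij}.\label{eq:Gamma}
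\end{align}
We set $\Gamma_k=\infty$ if $p_*=0$ or if no such $\Lambda$ exists. Note that $\Gamma_k$ can be computed before $\tau_k$ is chosen.

\begin{lemm}\label{le:recursion}
For $k\ge1$, $\ \ell_k\le(1-1/\Gamma_k)\,\ell_{k-1}+2\tau_k^2$.
\end{lemm}
\begin{proof}
Let $f$ be as in~\eqref{eq:X}, and put
\[
\bar f\triangleq\E[f\mid\cG_k]=\sum_jp_{\theta_kj}\,(f_j-a_j^\T C_kw_k)\in\cL_k .
\]
For both $\mathcal A=\cQ_k$ and $\mathcal A=\cH_k$,
\begin{equation}\label{eq:pyth}
\err{f}{\mathcal A}=\|f-\bar f\|^2+\err{\bar f}{\mathcal A}.
\end{equation}
We claim that
\begin{equation}\label{eq:fresh}
\err{\bar f}{\cQ_k}\le(1-1/\Gamma_k)\err{f}{\cQ_k}.
\end{equation}
For $\Gamma_k=\infty$ this follows from~\eqref{eq:pyth}. Otherwise, let $j$ attain the maximum defining $p_*$. Then
\[
\|f-\bar f\|^2\ge\E[p_{\theta_kj}(f_j-\bar f)^2]\ge p_*\|f_j-\bar f\|^2 .
\]
Since $f_j-\bar f$ is the orthogonal sum of $a_j^\T C_kw_k$ and a $\cG_k$-measurable variable,
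\[
\err{f_j}{\cQ_k}=a_j^\T P_{k+1}^-a_j\le\Lambda_k\|a_j^\T C_kw_k\|^2\le\Lambda_k\|f_j-\bar f\|^2 .
\]
The triangle inequality now gives
\[
\err{\bar f}{\cQ_k}\le(1+\sqrt{\Lambda_k})^2\|f_j-\bar f\|^2\le(\Gamma_k-1)\|f-\bar f\|^2,
\]
which, with~\eqref{eq:pyth}, proves~\eqref{eq:fresh}. Using~\eqref{eq:pyth}, Lemma~\ref{le:update} for $\bar f$, \eqref{eq:fresh} and $\cS_k\subseteq\cQ_k$, we obtain
\begin{align*}
\err{f}{\cQ_k}-\err{f}{\cH_k}
&\le\ell_{k-1}\err{\bar f}{\cQ_k}\\
&\le\ell_{k-1}(1-1/\Gamma_k)\err{f}{\cS_k}.
\end{align*}
By Lemma~\ref{le:compress}, $\err{f}{\cS_k}-\err{f}{\cQ_k}\le2\tau_k^2\err{f}{\cS_k}$. Adding the two inequalities proves the lemma.
\end{proof}

\subsection{Algorithm Summary}
Given $\eps\in[0,1)$, we choose the tolerances by
\begin{equation}\label{eq:tau}
\tau_k^2=\frac{\eps}{4}\max\left\{\frac1{\Gamma_k},\frac1{k(k+1)}\right\}.
\end{equation}
The filter starts from $z_0=1$ and $\hat x_0=\bar x_0$, with $\Sigma_1(i)$ obtained from~\eqref{eq:dyn}, and executes Alg.~\ref{alg:filter} for $k=1,2,\ldots$. All expectations are evaluated by~\eqref{eq:moments}, and may be computed offline.

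\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithm}[tbh]\caption{}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE{$y_k$, $z_{k-1}$, $J_{k-1}$, $\{\Sigma_k(i)\}$}
\STATE{Orthonormalize the entries of $(z_{k-1},y_k)$ to obtain $q_k$.}
\STATE{Form $\hat x_k$ by~\eqref{eq:output}.}
\STATE{Find $R_j$, $X_j$, $\Gamma_k$ and $\tau_k$ from~\eqref{eq:RX}, \eqref{eq:Gamma} and~\eqref{eq:tau}.}
\STATE{Build $O_k$ from a)--c). Set $z_k=O_kq_k$ and $J_k=\E[x_kq_k^\T]O_k^\T$.}
\STATE{Propagate the moments to obtain $\{\Sigma_{k+1}(j)\}$.}
\ENSURE{$\hat x_k$, $z_k$, $J_k$, $\{\Sigma_{k+1}(j)\}$}
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:filter}
Let the loop~\eqref{eq:system} be closed by Alg.~\ref{alg:filter} with $\eps\in[0,1)$. Let $P_k$ and $P_k^*$ be the error covariances of $\hat x_k$ and of the LMMSE estimate $x_k^*$ in this loop. Then, for all $k\ge1$,
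\begin{equation}\label{eq:guarantee}
(1-\eps)P_k\preceq P_k^*\preceq P_k ,
\end{equation}
and the memory is bounded by~\eqref{eq:memory}. In particular:
\begin{itemize}
\item[(i)] If the chain is finitely dependent and $\eps=0$, the filter is exact and its memory never exceeds $(r+1)n+2rm\,d(0)$.
\item[(ii)] If the chain is irreducible and aperiodic and $\eps>0$, the memory at time $k$ is at most
\[
(r+1)n+c_T\,m\log\frac{2\min\{k,\Gamma_k\}}{\eps},
\]
where $c_T$ depends only on the transition matrix.
\end{itemize}
\end{theo}
\begin{proof}
We show by induction that $\ell_k\le\bar\ell_k\triangleq\eps-\eps/(2k+2)$. This holds for $k=0$. By Lemma~\ref{le:recursion}, \eqref{eq:tau} and $\bar\ell_{k-1}\ge\eps/2$,
\begin{align*}
\ell_k&\le\Big(1-\frac1{\Gamma_k}\Big)\bar\ell_{k-1}+\frac{\eps}{2\Gamma_k}+\frac{\eps}{2k(k+1)}\\
&\le\bar\ell_{k-1}+\frac{\eps}{2k(k+1)}=\bar\ell_k .
\end{align*}
Lemma~\ref{le:update}, applied to $f=a^\T x_k$ for every $a$, gives the left inequality in~\eqref{eq:guarantee}. The right one follows from $\cQ_k\subseteq\cH_k$. By orthogonality, $P_k-P_k^*$ is the second moment of $\hat x_k-x_k^*$, so the filter is exact when $\eps=0$. Lemma~\ref{le:memory} gives~\eqref{eq:memory} and (i).

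For an irreducible aperiodic chain, the rows of $T^{d+1}$ converge geometrically to a positive vector. The vector $\pi_{k+d+1}$ is an average of these rows. Hence $\psi(d)\le C\rho^d$ for all $d\ge d_0$, where $C$, $d_0$ and $\rho<1$ depend only on $T$. It follows that $d(\tau)=O(\log(1/\tau))$ on $(0,\frac12]$. Since $\tau_k^{-2}\le8\min\{k,\Gamma_k\}^2/\eps$, we obtain (ii).
\end{proof}

The bound in (ii) is uniform in time whenever $\Gamma_k$ is bounded. This is so if $p_*>0$, the matrices $\E[C_kC_k^\T]$ are uniformly positive definite, and the state has bounded second moments. The last condition can be checked in advance in two cases. If $B_k=0$, it does not involve the filter. It also holds if $\E[C_kC_k^\T]$ is bounded and the operator norms of $A_k$ and $B_k$ are bounded by two constants whose sum is less than one, because $\E[\hat x_k^\T\hat x_k]\le\E[x_k^\T x_k]$.

For white modes we have $r=1$ and $R_1=I$, so the filter stores only the estimate and the one-step prediction. If $\{A_k,B_k\}$ is independent of $\{H_k,G_k,F_k\}$, the prediction equals $\E[A_k+B_k]\hat x_k$, and we recover a recursion of dimension $n$, as in~\cite{smo}. Two details differ from the arXiv version of that paper. First, its time update requires a condition of this kind, which Alg.~\ref{alg:filter} does not. For instance, if $A_k=H_k=\pm1$ with equal probabilities and $B_k=F_k=G_k=0$, the prediction is $y_k$, although $\E[A_k]=0$. Second, replacing $A_k$ by $A_k+B_k$ is not valid in the moment recursion. For deterministic matrices, $P_{k+1}^-=A_kP_kA_k^\T+C_kC_k^\T$ does not involve $B_k$.

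\subsection{Necessity of Finite Dependence}\label{sec:lower}
Fix the chain and the dimensions $n,m\ge1$, and let $w_k\in\reals^n$ and $v_k\in\reals^m$. By a \emph{time-invariant system} we mean one in which the entries of the mode, and the initial state, are given by
\begin{equation}\label{eq:family}
\operatorname{vec}\cM_k=\mu(\theta_k)+\Phi(\theta_k)\zeta_k,\qquad x_0=\bar x_0+\Phi_0\zeta .
\end{equation}
Here $\zeta,\zeta_0,\zeta_1,\ldots$ are standard Gaussian vectors, independent of one another and of the chain and noises, and the matrices $\Phi(i)$ and $\Phi_0$ are square. A \emph{pure jump system} has $\Phi(i)=0$ for all $i$. In both families, ``almost every'' refers to Lebesgue measure on the free parameters among $\mu(i)$, $\Phi(i)$, $\bar x_0$ and $\Phi_0$.

\begin{theo}\label{th:lower}
Suppose that the chain is not finitely dependent. There is an integer $k_0\ge0$, depending only on the chain, such that, for almost every time-invariant system, every exact filter has memory at least $m(k-k_0)$ at every time $k$. If $\pi_0$ is stationary or has full support, one may take $k_0=0$, and the least memory is then exactly $mk$. If the chain is also irreducible and aperiodic, the same statements hold for almost every pure jump system.
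\end{theo}

Throughout this subsection the loop is closed by an exact filter. Suppose that $\E[G_kG_k^\T]\succ0$ for all $k$. The innovation covariances dominate these matrices, so $\Cov(Y_t)\succ0$. Indexing the scalar measurements by $j=(s,l)$, where $s$ is the time and $l$ the component, we have a unique expansion
\begin{equation}\label{eq:weights}
x_t^*=\text{const}+\sum_{j=(s,l):\,s\le t}W_{t,j}\,y_j .
\end{equation}

\begin{lemm}\label{le:hankel}
Let $\mathcal W_k$ be the matrix with blocks $W_{t,j}$, where $t\ge k$ and $s\le k$. Every exact filter has memory at least $\operatorname{rank}\mathcal W_k$ at time $k$. If every $Y_t$ has full support, this remains true when the maps in~\eqref{eq:recursive} are replaced by arbitrary continuous maps.
\end{lemm}
\begin{proof}
For $t\ge k$, the output $\hat x_t$ depends on $Y_k$ only through $z_k$. By the uniqueness of~\eqref{eq:weights}, $\mathcal W_k$ factors through the nonconstant entries of $z_k$, which proves the first claim. In the continuous case, full support implies that the output equals~\eqref{eq:weights} for every value of $Y_t$. The map $Y_k\mapsto z_k$ is therefore continuous and injective on a complement of $\ker\mathcal W_k$. By invariance of domain, no continuous injection maps a Euclidean space into one of lower dimension.
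\end{proof}

Let $\Omega$ be the set of parameters for which $\E[G_kG_k^\T\mid\theta_k=i]\succ0$ for every state $i$. In both families, its complement is the zero set of a nonzero polynomial. Applying~\eqref{eq:moments} inductively with $z_k=(1,Y_k^\T)^\T$ shows that the moments and the weights $W_{t,j}$ are rational functions of the parameters, without poles in $\Omega$. Thus \emph{a minor of $\mathcal W_k$ that is nonzero at one point of $\Omega$ is nonzero almost everywhere}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
A countable union of null sets is null. It therefore suffices to find, for each $k>k_0$, one point of $\Omega$ at which $\mathcal W_k$ has rank at least $\varrho\triangleq m(k-k_0)$. We may take $n=1$, since further state components can be set to zero.

\emph{Step 1: An eigenvalue of the chain.} Since $T$ is not nilpotent on $V$, the dual operator has a nonzero eigenvalue $\lambda\in\mathbb C$. Thus there is a column vector $b_*\in\mathbb C^r$ that does not annihilate $V$ and satisfies
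\begin{equation}\label{eq:eigen}
uTb_*=\lambda\,ub_*\quad\text{for all }u\in V .
\end{equation}
Choose $s_0$ such that $b_*$ does not annihilate $V_{s_0}$. By~\eqref{eq:eigen} and $V_sT\subseteq V_{s+1}$, it annihilates no $V_s$ with $s\ge s_0$. Put $k_0=\max\{s_0-1,0\}$. If $\pi_0$ is stationary or has full support, then $V=V_0$ and we take $s_0=0$. If the chain is irreducible and aperiodic, then $uT^t\to0$ for $u\in V$, and so $|\lambda|<1$.

\emph{Step 2: The weights for a weak signal.} We identify functions of the chain state with column vectors. Consider the system
\begin{align*}
x_{t+1}&=x_t+b(\theta_t)\hat x_t+w_t,\qquad x_0=0,\\
y_{(t,l)}&=(\eta+\sqrt\omega\,\zeta_{t,l})\,x_t+\sqrt{\gamma_l(\theta_t)}\,v_{t,l},
\end{align*}
with real $b$ and $\eta$, positive vectors $\gamma_1,\ldots,\gamma_m$, and $\omega\ge0$. It belongs to $\Omega$, and it is a pure jump system when $\omega=0$. By induction, given the modes, all variables are linear in the noises. Hence they have zero mean, and the constant in~\eqref{eq:weights} vanishes.

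At $\eta=0$, induction shows that all the weights vanish and that $x_t$ is a random walk of variance $t$. Given the chain, the scalar measurements are then orthogonal, and $y_j$ has variance $\omega s+\gamma_l(\theta_s)$. Consequently, at $\eta=0$ and for $t\ge s$,
\begin{align*}
\E[y_j^2]&=D_j\triangleq\omega s+\pi_s\gamma_l,\\
\E[b(\theta_t)y_j^2]&=D_j\,\pi_tb+u_jT^{t-s}b,
\end{align*}
where $u_j\in V_s$ has the entries $u_j(i)=\pi_s(i)(\gamma_l(i)-\pi_s\gamma_l)$.

For every $\eta$ and $t\ge s$, the normal equations and the system equations give
\begin{align*}
\E[x_ty_j]&=\textstyle\sum_{j'}W_{t,j'}\E[y_{j'}y_j],\qquad \E[x_sy_j]=\eta\,\E[x_s^2],\\
\E[x_{t+1}y_j]&=\E[x_ty_j]+\textstyle\sum_{j'}W_{t,j'}\E[b(\theta_t)y_{j'}y_j].
\end{align*}
Differentiate these identities with respect to $\eta$ at $0$. Only the terms with $j'=j$ remain, and the derivatives of the weights are
\begin{equation}\label{eq:Wdot}
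\dot W_{t,j}=\frac{s}{D_j}\prod_{h=s}^{t-1}\Big(1+\pi_hb+\frac{u_jT^{h-s}b}{D_j}\Big).
\end{equation}
Let $\Delta(b)$ be the determinant of the $\varrho\times\varrho$ matrix $(\dot W_{t,j})$ with $k\le t<k+\varrho$ and $k_0<s\le k$. The corresponding minor of $\mathcal W_k$ is $\eta^\varrho(\Delta(b)+O(\eta))$. It remains to choose $\gamma_l$ and $\omega$ so that the polynomial $\Delta$ is not identically zero. For this purpose it may be evaluated at a complex point.

\emph{Step 3: Distinct nodes.} For $k_0<s\le k$, put
\[
c_j\triangleq\lambda^{-s}\,\frac{u_jb_*}{D_j}.
\]
We claim that these are distinct rational functions of $(\gamma_1,\ldots,\gamma_m,\omega)$. The map $\gamma_l\mapsto u_j$ is linear and onto $V_s$, so $u_jb_*$ is a nonzero linear form in $\gamma_l$. It vanishes when $\gamma_l$ is the all-ones vector $\one$, whereas $D_j=1$ at $(\gamma_l,\omega)=(\one,0)$. Thus the fraction is in lowest terms and depends nontrivially on $\gamma_l$. This separates indices with different $l$.

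For $j=(s,l)$ and $j'=(s',l)$, the identity $c_j=c_{j'}$ forces $D_j$ and $D_{j'}$ to be proportional, hence equal. Comparing the coefficients of $\omega$ gives $s=s'$. If $|\lambda|<1$, the claim holds also with $\omega$ fixed at $0$. Indeed, $D_j=D_{j'}$ then gives $\pi_s=\pi_{s'}$, so $u_j=u_{j'}$ and $\lambda^s=\lambda^{s'}$, and again $s=s'$.

We can therefore fix positive vectors $\gamma_l$ and $\omega\ge0$ at which the $\varrho$ numbers $c_j$ are distinct, with $\omega=0$ for an irreducible aperiodic chain.

\emph{Step 4: A Vandermonde determinant.} Take $b=b_*+\beta\one$. By~\eqref{eq:eigen} and $u_j\one=0$, the factor in~\eqref{eq:Wdot} becomes $1+\beta+\pi_hb_*+\lambda^hc_j$. Choose the scalar $\beta$ so that all $\dot W_{k,j}$ are nonzero. Then $\dot W_{k+i,j}=\dot W_{k,j}\,g_i(c_j)$, where
\[
g_i(c)\triangleq\prod_{h=k}^{k+i-1}(1+\beta+\pi_hb_*+\lambda^hc)
\]
has degree exactly $i$ and does not depend on $j$. Hence $\Delta(b)$ is a nonzero multiple of the Vandermonde determinant of the $c_j$, and is nonzero.
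\end{proof}

Theorems~\ref{th:filter} and~\ref{th:lower} together determine how far whiteness can be relaxed within this model.

\begin{coro}\label{co:iff}
All systems~\eqref{eq:system} driven by a given finite homogeneous Markov chain have exact filters of bounded memory if and only if the chain is finitely dependent. If $\pi_0$ has full support, this is equivalent to $T^{r-1}$ having rank one.
\end{coro}

\section{Application to Target Tracking in Clutter}\label{sec:clutter}
The tracking model of~\cite{smo} has $B_k=0$ and a special measurement structure, so Theorem~\ref{th:lower} says nothing about it. We now show that the feedback through the validation window is enough to cause unbounded memory.

\subsection{System and Clutter Models}
Consider a scalar target
\begin{equation}\label{eq:target}
x_{k+1}=ax_k+cw_k,
\end{equation}
observed through $N\ge1$ detections per scan. Let $\theta_k\in\{0,1\}$ indicate whether the target is among them. If $\theta_k=1$, one entry of $y_k$, at a uniformly distributed position, equals $x_k$ plus noise of variance $g_{\rm nom}^2$. The other entries, and all $N$ entries when $\theta_k=0$, are clutter. Each clutter entry equals the window center $a\hat x_{k-1}$ plus noise of variance $g_{\rm cl}^2$. The noises have zero mean and are independent.

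We take $\{\theta_k\}$ to be a stationary Markov chain with $\Pr(\theta_k=1)=p\in(0,1)$ and second eigenvalue $\lambda=p_{11}-p_{01}$. For $\lambda=0$ the mode is white, and memory one suffices~\cite{smo}.

Only the sum $\bar y_k\triangleq\one^\T y_k$ is informative. To see this, suppose that the fed-back estimates are affine in the sums. Then all states and sums depend on the position and the measurement noises of scan $k$ only through the total noise $n_k$ of that scan, and this dependence is affine. Condition on all primitive variables other than this position and these noises. By symmetry, the difference of two entries of $y_k$ has zero mean and is uncorrelated with $n_k$. Such differences are therefore orthogonal to the constants, the states and the sums. By induction on time, the exact filter uses only the sums, and memory $k$ suffices.

\begin{theo}\label{th:clutter}
Fix $N$, the law of $x_0$, and the stationary chain, with $p\in(0,1)$ and $\lambda\ne0$. For almost every $(a,c,g_{\rm nom},g_{\rm cl})$, the least memory of an exact filter at time $k$ equals $k$, for every $k$.
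\end{theo}

\subsection{Computation of the Filter Weights}
To prove Theorem~\ref{th:clutter}, let $W_{t,s}$ be the weight of $\bar y_s$ in $x_t^*$. As in Section~\ref{sec:lower}, the moments and weights are rational in the four parameters, without poles where $g_{\rm nom}g_{\rm cl}\ne0$. By Lemma~\ref{le:hankel}, it suffices to find, for each $k$, one such point at which $(W_{t,s})_{t\ge k,\,s\le k}$ has rank $k$. We take $c=g_{\rm nom}=1$, $g_{\rm cl}^2=2$, and $a$ small. All $O(\cdot)$ terms below refer to $a\to0$ with the time indices fixed.

The prediction error $\tilde x_t\triangleq x_t-a\hat x_{t-1}$ is orthogonal to $\cH_{t-1}$. Let $\nu_t$ be the innovation of $\bar y_t$, with variance $\sigma_t^2$. For suitable scalars $\alpha_{t,s}$ and $K_t$,
\begin{align}
\bar y_t-Na\hat x_{t-1}&=\theta_t\tilde x_t+n_t=\nu_t+\sum_{s<t}\alpha_{t,s}\nu_s,\label{eq:innov}\\
\hat x_t&=a\hat x_{t-1}+K_t\nu_t,\label{eq:xhat}\\
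\tilde x_{t+1}&=a(\tilde x_t-K_t\nu_t)+w_t.\label{eq:xtilde}
\end{align}
No constant appears in~\eqref{eq:innov} because, given the modes, $\tilde x_t$ is linear in $x_0-\bar x_0$ and the noises. At $a=0$ we have $\tilde x_t=w_{t-1}$ and $\nu_t=\theta_t\tilde x_t+n_t$. Our choice of parameters then gives $\E[\nu_t^2\mid\theta_t]=2N$ for both values of $\theta_t$, and $K_t=K\triangleq p/(2N)$.

Put $\phi_t\triangleq\theta_t-p$, so that $\phi_t\theta_t=(1-p)\theta_t$ and $\E[\phi_{t+1}\mid\cG_t]=\lambda\phi_t$. Define $\kappa\triangleq(1-p)K$ and
\[
\beta_{t,s}\triangleq\E[\phi_t\nu_t\nu_s]/\sigma_s^2,\qquad s\le t .
\]
The values at $a=0$ show that $\beta_{t,t}=O(a)$ and $\E[\phi_t\tilde x_t\nu_t]/\sigma_t^2=\kappa+O(a)$. For $s<t$, orthogonality gives $\alpha_{t,s}=\E[\phi_t\tilde x_t\nu_s]/\sigma_s^2$. From~\eqref{eq:xtilde} and~\eqref{eq:innov} we then obtain, for $s<t$,
\begin{align*}
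\alpha_{t+1,t}&=a\lambda(\kappa+O(a)),\\
\alpha_{t+1,s}&=a\lambda(\alpha_{t,s}-K_t\beta_{t,s}),\\
\beta_{t,s}&=(1-p)\alpha_{t,s}-\sum_{h=s}^{t-1}\lambda^{t-h}\alpha_{t,h}\beta_{h,s}\\
&\quad-\sum_{h<s}\alpha_{t,h}\,\E[\phi_t\nu_h\nu_s]/\sigma_s^2 .
\end{align*}
Induction on $t$ yields $\alpha_{t,s}=a^{t-s}(\alpha_{t-s}+O(a))$ and $\beta_{t,s}=a^{t-s}(\beta_{t-s}+O(a))$, the last sum above being $O(a^{t-s+1})$. The leading coefficients satisfy $\beta_0=0$, $\alpha_1=\lambda\kappa$ and, for $i\ge1$,
\begin{align*}
\alpha_{i+1}&=\lambda(\alpha_i-K\beta_i),\\
\beta_i&=(1-p)\alpha_i-\textstyle\sum_{h=1}^i\lambda^h\alpha_h\beta_{i-h}.
\end{align*}
In terms of the formal power series $\alpha(z)\triangleq1+\sum_{i\ge1}\alpha_iz^i$ and $\beta(z)\triangleq\sum_{i\ge1}\beta_iz^i$, these relations read
\begin{align*}
\alpha(z)-1&=\lambda z\big(\kappa+\alpha(z)-1-K\beta(z)\big),\\
\beta(z)\alpha(\lambda z)&=(1-p)(\alpha(z)-1).
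\end{align*}
Eliminating $\beta(z)$ gives
\begin{equation}\label{eq:functional}
\frac1{\alpha(z)-1}=\frac{1-\lambda z}{\lambda\kappa z}+\frac1{\alpha(\lambda z)} .
\end{equation}

This equation shows that $\alpha(z)$ is not rational. Suppose that it is, with $\delta$ poles on the Riemann sphere, counted with multiplicity. It is not constant, as $\alpha_1\ne0$, so it takes every value $\delta$ times. Hence $1/(\alpha(z)-1)$ and $1/\alpha(\lambda z)$ each have $\delta$ poles, and the latter has none at $0$. The first term on the right of~\eqref{eq:functional} has exactly one pole, at $0$. The right side thus has $\delta+1$ poles and the left side has $\delta$, a contradiction.

By~\eqref{eq:innov} and~\eqref{eq:xhat}, up to additive constants,
\[
\hat x_t=\sum_{s\le t}a^{t-s}K_s\nu_s,\quad
\bar y_t=\nu_t+\sum_{s<t}(\alpha_{t,s}+Na^{t-s}K_s)\nu_s .
\]
The matrix $(W_{t,s})$ is the product of the first of these lower triangular maps with the inverse of the second. Divide the $(t,s)$ entry of each by $a^{t-s}$, which is a diagonal similarity, and let $a\to0$. We obtain $W_{t,s}=a^{t-s}(\omega_{t-s}+O(a))$, where
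\[
\sum_{i\ge0}\omega_iz^i=\frac{K}{(1-z)\alpha(z)+NKz}.
\]
This series is not rational either, so $\{\omega_i\}$ satisfies no nontrivial linear recurrence with constant coefficients. Hence the $k$ columns of $(\omega_{t-s})_{t\ge k,\,1\le s\le k}$ are linearly independent, and some $k\times k$ minor $\Delta$ is nonzero. The same minor of $(W_{t,s})$ equals a power of $a$ times $\Delta+O(a)$, which is nonzero for small $a\ne0$. This proves Theorem~\ref{th:clutter}.\hfill$\square$

\subsection{Discussion}
An arbitrarily weak Markov correlation between detections thus raises the exact memory from $1$ to $k$, for almost all parameters. The approximate memory is far smaller. Let $0<|\lambda|<1$ and $\rho_p\triangleq\max\{p/(1-p),(1-p)/p\}$. Then $\psi(d)=\rho_p|\lambda|^{d+1}$. Apply Alg.~\ref{alg:filter} with $\eps>0$ to the sums $\bar y_k$, so that $n=m=1$ and $r=2$. Since $\tau_k\ge\sqrt\eps/(2k+2)$, the guarantee~\eqref{eq:guarantee} is attained with memory at most
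\[
3+\frac{4}{\log(1/|\lambda|)}\,\log\frac{2\rho_p(k+1)}{\sqrt\eps},
\]
for all parameter values, including $|a|\ge1$.

The model chosen for the missed detections also matters. Suppose instead that occlusions begin according to an i.i.d.\ Bernoulli sequence, and that each hides the target for $h+1$ scans. The last $h+1$ Bernoulli variables form a finitely dependent chain with $d(0)\le h$. Theorem~\ref{th:filter} then provides an exact filter of bounded memory, although the misses occur in bursts.

\section{Conclusion}\label{sec:conclusion}
For modes driven by a finite homogeneous Markov chain, exact LMMSE filtering under estimate feedback is possible with bounded memory, for all systems, precisely when the chain is finitely dependent. For other chains the memory generically grows linearly with time, as it does in scalar tracking in clutter with correlated two-state Markov detections. For irreducible aperiodic chains, logarithmic memory attains any prescribed relative accuracy. That guarantee compares the filter with the LMMSE estimate in the loop that the filter itself generates. We have not compared this loop with the one generated by the exact filter, and we do not claim that the logarithmic rate is optimal.

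\begin{thebibliography}{99}
\bibitem{ackerson} G.~Ackerson and K.~Fu, ``On state estimation in switching environments,'' \emph{IEEE Trans. Autom. Control}, vol.~15, no.~1, pp.~10--17, 1970.
\bibitem{nahi} N.~Nahi, ``Optimal recursive estimation with uncertain observation,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~4, pp.~457--462, 1969.
\bibitem{dekoning} W.~De~Koning, ``Optimal estimation of linear discrete-time systems with stochastic parameters,'' \emph{Automatica}, vol.~20, no.~1, pp.~113--115, 1984.
\bibitem{costa} O.~L.~V.~Costa, ``Linear minimum mean square error estimation for discrete-time Markovian jump linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~8, pp.~1685--1689, 1994.
\bibitem{smo} D.~Sigalov, T.~Michaeli, and Y.~Oshman, ``LMMSE filtering in feedback systems with white random modes: Application to tracking in clutter,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~9, pp.~2549--2554, 2014; arXiv:1210.6578.
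\bibitem{jackson} R.~Jackson and D.~Murthy, ``Optimal linear estimation with uncertain observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~3, pp.~376--378, 1976.
\bibitem{hadidi} M.~Hadidi and S.~Schwartz, ``Linear recursive state estimators under uncertain observations,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~6, pp.~944--948, 1979.
\bibitem{benites} O.~L.~V.~Costa and G.~Benites, ``Linear minimum mean square filter for discrete-time linear systems with Markov jumps and multiplicative noises,'' \emph{Automatica}, vol.~47, no.~3, pp.~466--476, 2011.
\bibitem{yang} Y.~Yang, Y.~Liang, \emph{et al.}, ``Linear minimum-mean-square error estimation of Markovian jump linear systems with stochastic coefficient matrices,'' \emph{IET Control Theory Appl.}, vol.~8, 2014.
\bibitem{saporta} E.~F.~Costa and B.~de~Saporta, ``Linear minimum mean square filters for Markov jump linear systems,'' arXiv:1601.00772, 2016.
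\bibitem{li} X.~R.~Li, ``Recursibility and optimal linear estimation and filtering,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004, pp.~1761--1766.
\bibitem{akaike} H.~Akaike, ``Markovian representation of stochastic processes by canonical variables,'' \emph{SIAM J. Control}, vol.~13, no.~1, pp.~162--173, 1975.
\bibitem{desai} U.~B.~Desai and D.~Pal, ``A transformation approach to stochastic model reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~29, no.~12, pp.~1097--1100, 1984.
\bibitem{dewilde} P.~Dewilde and A.-J.~van~der~Veen, \emph{Time-Varying Systems and Computations}. Boston: Kluwer, 1998.
\end{thebibliography}

\end{document}
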